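\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\MSS}{\mathrm{MSS}}
\newcommand{\hMSS}{\widehat{\mathrm{MSS}}}
\newcommand{\Md}{\mathcal{M}_d}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.}\ }
\newcommand{\QED}{\hfill$Q.E.D.$\bigskip}

\title{A Simple Proof of the Validity of Testing for the\\ Minimum Mean-Variance Spanning Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
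\noindent This paper gives a short proof of the main theorem of Liao, Wang and Zhou (2025): their bootstrap estimator contains the minimum spanning set with probability tending to one, and equals it with probability tending to the nominal level. We condition on the positions of the resampled blocks instead of on the data. The sample and its resamples then become weighted sums of one mixing sequence, and a count of block overlaps shows that the weights are asymptotically orthonormal. A single central limit theorem, which we prove, makes the estimation error and its bootstrap copies asymptotically i.i.d., and the exact level follows by symmetry. The only result on dependent data that we quote is Davydov's covariance inequality. The proof covers drifting return distributions and every block length $\ell\to\infty$ with $\ell/T\to0$.

\medskip
\noindent\textbf{Keywords}: Moving block bootstrap, Resampling weights, Spanning test, Step-down method.

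\noindent\textbf{JEL Codes}: C12, C14, C22.
\end{abstract}

\section{Introduction}

Spanning tests, which go back to \citet{HK87}, ask whether given benchmark assets generate the mean-variance frontier of a larger collection. \citet{LWZ25}, henceforth LWZ, dispense with the benchmark and estimate the smallest subset that generates the frontier, the \emph{minimum spanning set} (MSS). They regress each asset on the others and select assets by the step-down method of \citet{RW05}, with critical values from the moving blocks bootstrap (MBB) of \citet{K89} and \citet{LS92}. Their main theorem says that, at significance level $p$, the selected set contains the MSS with probability approaching 1 (wpa1) and equals it with limiting probability $1-p$.

The difficulty in this theorem lies in the critical values. LWZ compare them with the quantiles of a Gaussian maximum. Their argument rests on five probabilistic lemmas, whose proofs are deferred to a supplement: a rate for the standard errors, a limit law, tightness of the bootstrap quantiles, two-sided bounds on those quantiles, and control of false selections.\footnote{These are Lemmas A2--A6 of LWZ. Our description is based on their Appendix; we have not seen the supplement.} Another route is to combine the step-down method with the general theory of the MBB \citep{R96,L03}, of which \citet{TPN19} give a particularly economical account. Written out, this route starts with a central limit theorem (CLT) for the data. It then needs a law of large numbers for functions of overlapping blocks, a second CLT conditional on the data, a correction for the bootstrap mean, a conditional delta method, and convergence of conditional quantiles. All of these must be made uniform to cover the nearly redundant assets that LWZ allow.

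Our proof keeps the first CLT and does without the five later steps. It is based on two observations. First, a resample only reweights the dates $1,\ldots,T$, and the weights are independent of the returns. With the weights held fixed, the sample moments and all their bootstrap versions are weighted sums of the same sequence, so one CLT treats them together. What must be checked about the MBB concerns random intervals of integers and involves neither returns nor mixing. Second, the exact level depends only on a rank. If a statistic and $k$ bootstrap copies are asymptotically i.i.d.\ and atomless, the statistic is the largest of them with limiting probability $1/(k+1)$. These numbers are the moments of the uniform distribution, so the bootstrap $p$-value is asymptotically uniform. We never need the limit of a critical value or the consistency of a bootstrap variance.

As a by-product, the restriction on the block length $\ell$ is relaxed. LWZ take $\ell$ to grow faster than $(\log T)^2$ and more slowly than $T^{1/2-1/\tilde r}(\log T)^{-2}$ for a certain $\tilde r>4$. We need only $\ell\to\infty$ and $\ell/T\to0$, the range obtained by \citet{R96} for the mean of a fixed process. The argument also gives the limit for a fixed number of resamples.

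Several ingredients come from earlier work. Studying a statistic jointly with its copies is an idea of \citet{H52}. \citet{BK19} show that such joint convergence is equivalent to bootstrap consistency and deduce the validity of bootstrap tests. Closest to our argument are the joint limit theorems for the dependent multiplier bootstrap of \citet{B93} and \citet{S10}; see \citet{BK16} and, for nonstationary arrays, \citet{PN25}. In \citet{BK16} the multipliers are stationary and $\ell$-dependent. The MBB weights, which already appear in \citet{K89}, are neither, and our contribution is to handle them by conditioning and an overlap count. CLTs for weighted mixing sums are well known \citep{PU97}, and we prove the version we need by the blocking method of \citet{B27}. The reduction of the step-down method to one comparison is the monotonicity argument of \citet{RW05} and \citet{GS10}. The link between regression coefficients and the inverse covariance matrix is in \citet{S98}, and \citet{P13} applies the delta method to the augmented second moment matrix as we do.

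Section \ref{sec:main} states the results and explains the argument, and Section \ref{sec:con} concludes. The Appendix contains the assumptions and all proofs. No lemma of LWZ is assumed.

\textit{Notation.} Let $\Md\equiv\{1,\ldots,d\}$, let $1_d$ be the $d$-vector of ones, and let $\Supp(x)\equiv\{i:x_i\neq0\}$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|U\|_\nu\equiv(\E|U|^\nu)^{1/\nu}$. Probability given the data is $\Pp^*$. The $(1-p)$-quantile of a distribution function $F$ is $\inf\{x:F(x)\ge1-p\}$. The imaginary unit is $\ii$, and $C$ is a positive constant, free of $T$, whose value may change.

\section{Main Theory}\label{sec:main}

Subsection \ref{sub:id} characterizes the MSS by regression coefficients. Subsection \ref{sub:est} recalls the estimator of LWZ and states their theorem. Subsection \ref{sub:other} records a further consequence of the proof.

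\subsection{Identification Condition}\label{sub:id}

Let $R=(R_i)_{i\le d}$, $d\ge2$, be a vector of returns with mean $\mu$ and variance $\Sigma$. A portfolio is a vector $x$ with $1_d^\top x=1$. It is a frontier portfolio if it minimizes $x^\top\Sigma x$ among portfolios with the same mean.

\begin{definition}
A set $\mathcal S\subseteq\Md$ spans the frontier if every frontier portfolio is matched in mean and variance by a portfolio supported on $\mathcal S$. The $\MSS$ is the smallest such set.
\end{definition}

Write the population least squares (LS) regression of $R_i$ on the other returns $R_{-i}$ as
\begin{equation}\label{eq:reg}
R_i=\alpha_i+\beta_i^\top R_{-i}+\varepsilon_i,\qquad \sigma_i^2\equiv\E[\varepsilon_i^2].
\end{equation}
Put $A\equiv\mathrm{diag}(1,1_{d-1}^\top)$ and $\theta_i\equiv A(\alpha_i,\beta_i^\top)^\top=(\alpha_i,1_{d-1}^\top\beta_i)^\top$, and let $\theta^\circ\equiv(0,1)^\top$. The following is Lemma 1 of LWZ, which we reprove for completeness.

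\begin{lemma}\label{lem:id}
If $\Sigma$ is finite and nonsingular, then the $\MSS$ exists, is unique and nonempty, and equals $\{i\in\Md:\theta_i\ne\theta^\circ\}$.
\end{lemma}

\subsection{Estimation and Inference of the Minimum Spanning Set}\label{sub:est}

We observe return vectors $R_t=(R_{i,t})_{i\le d}$ for $t\le T$. Let $\tilde R_t\equiv(1,R_t^\top)^\top$, $Q\equiv\E[\tilde R_t\tilde R_t^\top]$ and $\hat Q\equiv T^{-1}\sum_{t\le T}\tilde R_t\tilde R_t^\top$. A subscript $-i$ deletes the entries belonging to asset $i$. For $j=1,2$, let $s_{i,j}^2\equiv\sigma_i^2(AQ_{-i}^{-1}A^\top)_{jj}$. Both $\theta_i$ and $s_{i,j}$ are functions of $Q$. Evaluating them at $\hat Q$ gives the LS estimators $\hat\theta_i$ and $\hat s_{i,j}$. Fix $p\in(0,1)$.

\bigskip
\noindent\textbf{Algorithm: The Bootstrap MSS Estimator of LWZ}

\smallskip
\noindent Step \textbf{1}. Compute $M_{i,T}\equiv\max_{j=1,2}T^{1/2}|\hat\theta_{i,j}-\theta^\circ_j|/\hat s_{i,j}$ for $i\le d$.

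\smallskip
\noindent Step \textbf{2}. Set $q\equiv T-\ell+1$, $m\equiv\lfloor T/\ell\rfloor$ and $T_B\equiv m\ell$. For $b=1,2,\ldots$, form resample $b$ from $m$ blocks of $\ell$ consecutive dates. All starting dates are i.i.d.\ uniform on $\{1,\ldots,q\}$ and independent of the data.

\smallskip
\noindent Step \textbf{3}. From resample $b$ compute $\hat Q^b$, $\hat\theta_i^b$, $\hat s^b_{i,j}$ and $M^b_{i,T}\equiv\max_{j=1,2}T^{1/2}|\hat\theta^b_{i,j}-\hat\theta_{i,j}|/\hat s^b_{i,j}$. Let $cv(\mathcal S)$ be the $(1-p)$-quantile of $\max_{i\in\mathcal S}M^b_{i,T}$ under $\Pp^*$, with $cv(\varnothing)\equiv0$.

\smallskip
\noindent Step \textbf{4}. Beginning at the empty set, iterate the map
\begin{equation}\label{eq:map}
\Psi(\mathcal S)\equiv\{i\in\Md:M_{i,T}>cv(\Md\setminus\mathcal S)\}
\end{equation}
until it reaches a fixed point, and call that set $\hMSS_p$.\footnote{A statistic is set to zero when the second moment matrix from which it is computed is singular. LWZ also replace an empty estimate by the assets with the largest $M_{i,T}$. The proof shows that both events have vanishing probability, and it applies with or without that adjustment.}

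\bigskip
Both $cv$ and $\Psi$ are monotone under inclusion, so the iterates increase and the algorithm stops.

\begin{theorem}\label{thm}
Let Assumptions \ref{as1} and \ref{as2} in the Appendix hold, and let
\begin{equation}\label{eq:signal}
T\min_{i\in\MSS}\left(\alpha_i^2+\frac{(1_{d-1}^\top\beta_i-1)^2}{d-1}\right)\to\infty .
\end{equation}
Then $\Pp(\MSS\subseteq\hMSS_p)\to1$. If also $\MSS\ne\Md$, then $\Pp(\MSS=\hMSS_p)\to1-p$.
\end{theorem}

This is Theorem 1 of LWZ with a weaker condition on $\ell$. For a fixed return distribution, (\ref{eq:signal}) follows from Lemma \ref{lem:id}. Its purpose is to admit assets that become nearly redundant as $T$ grows. We therefore let the law of the returns, and with it the MSS, depend on $T$.

To see why the theorem holds, regard symmetric matrices as vectors and put $X_t\equiv\tilde R_t\tilde R_t^\top-Q$. Let $N_t^b$ be the number of blocks of resample $b$ that contain date $t$. Define weights on $\mathbb Z$ by
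\begin{equation}\label{eq:w}
w_t^0\equiv\mathbf 1\{1\le t\le T\},\qquad w_t^b\equiv(T/T_B)N_t^b-w_t^0\quad(b\ge1).
\end{equation}
Since $\hat Q^b-Q=T_B^{-1}\sum_tN_t^bX_t$, the sampling error $Z^0\equiv T^{1/2}(\hat Q-Q)$ and the resampling errors $Z^b\equiv T^{1/2}(\hat Q^b-\hat Q)$ obey the same exact formula:
\begin{equation}\label{eq:Z}
Z^b=T^{-1/2}\sum_{t\le T}w_t^bX_t\qquad(b\ge0).
\end{equation}
The weights change little, on average, from one date to the next, so they preserve the long-run variance of $X_t$. They are also asymptotically orthonormal. Hence $Z^0,Z^1,\ldots$ are asymptotically i.i.d.\ normal, and the ordinary delta method carries this over to the $t$-ratios.

\subsection{Another Application}\label{sub:other}

Like the theorem of LWZ, Theorem \ref{thm} concerns exact conditional quantiles. In practice these are computed from $B$ resamples. Because the proof works with ranks, it covers this case too.

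\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm}, let $cv(\mathcal S)$ be the empirical $(1-p)$-quantile over resamples $1,\ldots,B$. If $B\to\infty$ with $T$, at any rate, both conclusions of the theorem hold. If $B$ is fixed, they hold with $\lceil B(1-p)\rceil/(B+1)$ in place of the limit $1-p$.
\end{corollary}

In particular, a fixed $B$ attains the nominal level whenever $p(B+1)$ is an integer.

\section{Conclusion}\label{sec:con}

We have derived the theorem of LWZ from a count of block overlaps, one CLT, and the symmetry of i.i.d.\ variables. Conditioning on the blocks separates the resampling scheme from the returns, and the scheme enters only through the three properties in Lemma \ref{lem:w}. As in LWZ, the number of assets is fixed. Our compactness argument uses this, and we make no claim about growing $d$.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
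\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\newpage
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proofs of the Main Results}

The following conditions are imposed for all large $T$. The law of $\{R_t\}$ may depend on $T$, but $C$, $a$, $r$ and $d$ may not.

\begin{assumption}\label{as1}
(i) The process $\{R_t\}$ is strictly stationary, and its strong mixing coefficients obey $\alpha_{\mathrm{mix}}(h)\le Ca^h$, where $0<a<1$; (ii) $\max_{i}\E|R_{i,t}|^r\le C$, where $r>4$; (iii) the eigenvalues of $\Sigma$ are at least $C^{-1}$.
\end{assumption}

\begin{assumption}\label{as2}
(i) With $e_{i,t}\equiv AQ_{-i}^{-1}\tilde R_{-i,t}\varepsilon_{i,t}$, the eigenvalues of $\Omega_i\equiv\sum_{h\in\mathbb Z}\E[e_{i,t}e_{i,t-h}^\top]$ are at least $C^{-1}$ for each $i$; (ii) $\ell\to\infty$ and $\ell/T\to0$.
\end{assumption}

Set $\nu\equiv\min\{r/2,3\}\in(2,3]$ and $\rho\equiv a^{1-2/\nu}<1$. We use mixing only through the inequality of \citet{D68}, in the form of \citet[Corollary A.2]{HH80}. If real variables $U,V\in L^\nu$ are measurable with respect to $\{R_{t'}:t'\le t\}$ and $\{R_{t'}:t'\ge t+h\}$ respectively, then
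\begin{equation}\label{eq:cov}
|\mathrm{Cov}(U,V)|\le8\,\alpha_{\mathrm{mix}}(h)^{1-2/\nu}\|U\|_\nu\|V\|_\nu\le C\rho^h\|U\|_\nu\|V\|_\nu\qquad(h\ge0).
\end{equation}

Apart from the weaker Assumption \ref{as2}(ii), these are the conditions of LWZ. They phrase Assumption \ref{as2}(i) through the limit of $\Var(T^{-1/2}\sum_{t\le T}e_{i,t})$, and this variance is $\Omega_i+O(T^{-1})$ by (\ref{eq:cov}). The joint long-run variance of $(e_{i,t})_{i\le d}$ may be singular.

\pf{Lemma \ref{lem:id}} By strict convexity there is one frontier portfolio for each attainable mean. So $\mathcal S$ spans the frontier if and only if it contains the support of every frontier portfolio. By the Lagrange conditions, the frontier portfolios are exactly the portfolios in $\mathcal F\equiv\mathrm{span}\{\Sigma^{-1}\mu,\Sigma^{-1}1_d\}$. Since $1_d^\top\Sigma^{-1}1_d>0$, they form an affine hyperplane of $\mathcal F$ that misses the origin, and their linear span is $\mathcal F$. (The same is true of the span of the efficient ones, which form a half-line when $\dim\mathcal F=2$.) Therefore
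\[
\MSS=\Supp(\Sigma^{-1}\mu)\cup\Supp(\Sigma^{-1}1_d)\neq\varnothing.
\]
Define $v_i$ by $v_i^\top R=R_i-\beta_i^\top R_{-i}$. The normal equations say that $\Sigma v_i$ has $i$th entry $\sigma_i^2>0$ and all other entries zero. Hence $\alpha_i=v_i^\top\mu=\sigma_i^2(\Sigma^{-1}\mu)_i$ and $1-1_{d-1}^\top\beta_i=v_i^\top1_d=\sigma_i^2(\Sigma^{-1}1_d)_i$, which gives the claim.\QED

\pf{Theorem \ref{thm}} Define vectors $\tau^0,\tau^1,\ldots\in\mathbb R^{2d}$ by
\begin{equation}\label{eq:tau}
\tau^0_{i,j}\equiv\frac{T^{1/2}(\hat\theta_{i,j}-\theta_{i,j})}{\hat s_{i,j}},\qquad
\tau^b_{i,j}\equiv\frac{T^{1/2}(\hat\theta^b_{i,j}-\hat\theta_{i,j})}{\hat s^b_{i,j}}\quad(b\ge1).
\end{equation}
It suffices to find, within any subsequence of sample sizes, a further subsequence along which the claimed limits hold. We may thus assume that the MSS does not vary with $T$ and that the conclusions of Lemma \ref{lem:joint} below hold.

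\textit{Coverage.} Let $\underline M\equiv\min_{i\in\MSS}M_{i,T}$ and $\mathcal E\equiv\{\underline M>cv(\Md)\}$. As $\tau^0$ and the $\hat s_{i,j}$ are $O_p(1)$, condition (\ref{eq:signal}) gives
\[
\underline M\ge\frac{T^{1/2}\min_{i\in\MSS}|\theta_i-\theta^\circ|_\infty}{\max_{i,j}\hat s_{i,j}}-|\tau^0|_\infty\to_p\infty .
\]
Now $cv(\Md)$ is the conditional $(1-p)$-quantile of $|\tau^1|_\infty$, so $\Pp^*(|\tau^1|_\infty\ge\underline M)\ge p$ on $\mathcal E^c$. Taking expectations and using $\tau^1=O_p(1)$,
\begin{equation}\label{eq:markov}
p\,\Pp(\mathcal E^c)\le\Pp(|\tau^1|_\infty\ge\underline M)\to0 .
\end{equation}
On $\mathcal E$ we have $\MSS\subseteq\Psi(\varnothing)\subseteq\hMSS_p$. This proves the first claim.

\textit{Reduction to one comparison.} Suppose that $\mathcal H\equiv\Md\setminus\MSS$ is nonempty, and put $V^b\equiv\max_{i\in\mathcal H}\max_j|\tau^b_{i,j}|$. Then $cv(\mathcal H)$ is the conditional $(1-p)$-quantile of $V^1$, and $V^0=\max_{i\in\mathcal H}M_{i,T}$ by Lemma \ref{lem:id}. On $\mathcal E$,
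\begin{equation}\label{eq:iff}
\hMSS_p=\MSS\quad\Longleftrightarrow\quad V^0\le cv(\mathcal H).
\end{equation}
Indeed, if the MSS is a fixed point of $\Psi$, no $M_{i,T}$ with $i\in\mathcal H$ exceeds $cv(\mathcal H)$. Conversely, if $V^0\le cv(\mathcal H)\le cv(\Md)<\underline M$, then $\Psi(\varnothing)=\MSS=\Psi(\MSS)$.

\textit{Symmetry.} By Lemma \ref{lem:joint}, $(V^0,\ldots,V^k)$ converges in distribution to a vector of i.i.d.\ variables. Each is a maximum of finitely many absolute values of nondegenerate normals, so it has no atoms, and ties have probability zero in the limit. Let $U_T\equiv\Pp^*(V^1<V^0)$. The resamples are i.i.d.\ given the data, so for each $k\ge1$,
\[
\E[U_T^k]=\Pp(V^1<V^0,\ldots,V^k<V^0)\to\frac1{k+1}=\int_0^1u^k\,du .
\]
Polynomials are dense in the continuous functions on $[0,1]$, so $U_T$ converges in distribution to the uniform law. By the definition of a quantile,
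\begin{equation}\label{eq:sand}
\{U_T<1-p\}\subseteq\{V^0\le cv(\mathcal H)\}\subseteq\{U_T\le1-p\}.
\end{equation}
Hence $\Pp(V^0\le cv(\mathcal H))\to1-p$. With (\ref{eq:markov}) and (\ref{eq:iff}), this proves the second claim.\QED

\pf{Corollary \ref{cor}} Replace $\Pp^*$ by the relative frequency over the $B$ resamples. This has the same expectation, so (\ref{eq:markov}) still holds, and the proof of (\ref{eq:iff}) is unchanged. In (\ref{eq:sand}), $U_T$ becomes $B^{-1}\sum_{b=1}^B\mathbf 1\{V^b<V^0\}$, whose mean squared distance from $U_T$ is at most $1/(4B)$. This settles the case $B\to\infty$. For fixed $B$, $cv(\mathcal H)$ is the $\lceil B(1-p)\rceil$th smallest of $V^1,\ldots,V^B$. Ties have vanishing probability, and the rank of $V^0$ among $V^0,\ldots,V^B$ is asymptotically uniform on $\{1,\ldots,B+1\}$. This gives the stated limit.\QED

\section{Auxiliary Lemmas}

The first lemma concerns only the blocks, the second only the returns, and the third combines them. For finitely supported sequences on $\mathbb Z$, let $\langle v,w\rangle\equiv T^{-1}\sum_tv_tw_t$ and $\|w\|^2\equiv\langle w,w\rangle$. The lag operator $(Lw)_t\equiv w_{t-1}$ preserves this norm.

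\begin{lemma}\label{lem:w}
Under Assumption \ref{as2}(ii), the weights in (\ref{eq:w}) satisfy, for fixed $b,c\ge0$: (i) $\langle w^b,w^c\rangle\to_p\mathbf 1\{b=c\}$; (ii) $\|w^b-Lw^b\|\to_p0$; (iii) $\max_t|w_t^b|\le4\log T$ wpa1.
\end{lemma}

\pf{Lemma \ref{lem:w}} Note that $m\to\infty$, $q/T\to1$ and $T_B/T\to1$.

(i) List the drawn blocks of all resamples as i.i.d.\ sets of dates $I_1,I_2,\ldots$. The probabilities $\pi_t\equiv\Pp(t\in I_1)$, $t\le T$, are at most $\ell/q$ and sum to $\ell$. For $j\ne k$, the overlap $O_{jk}\equiv\#(I_j\cap I_k)$ therefore satisfies
\[
O_{jk}\le\ell,\qquad\E[O_{jk}\mid I_j]=\sum_{t\in I_j}\pi_t\le\frac{\ell^2}q,\qquad\E[O_{jk}]=\sum_{t\le T}\pi_t^2\ge\frac{\ell^2}T,
\]
the last by the Cauchy--Schwarz inequality. In particular $\E[O_{jk}^2]\le\ell^3/q$. Of two different unordered pairs, one contains an index that the other lacks. Integrating out that block first gives $\E[O_{jk}O_{j'k'}]\le(\ell^2/q)^2$. So if $Y$ is the average of $TO_{jk}/\ell^2$ over any $n\ge m(m-1)/2$ different pairs, then $\E[Y]\ge1$ and
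\[
\E[(Y-1)^2]\le\E[Y^2]-1\le\frac{T^2}{q^2}+\frac{T^2}{n\ell q}-1\to0 .
\]

Now $\|w^0\|=1$. For $b,c\ge1$, the identity $\sum_tN^b_t=T_B$ gives
\[
\langle w^b,w^0\rangle=0,\qquad\langle w^b,w^c\rangle=\frac{T}{m^2\ell^2}\sum_tN^b_tN^c_t-1 .
\]
The last sum adds the overlaps of each block of resample $b$ with each block of resample $c$. If $b\ne c$, the inner product is thus $Y-1\to_p0$, with $n=m^2$. If $b=c$, each block also overlaps itself in $\ell$ dates. The inner product is then $T/T_B+(1-m^{-1})Y-1\to_p1$, with $n=m(m-1)/2$.

(ii) We have $\|w^0-Lw^0\|^2=2/T$. For $b\ge1$, let $K_t$ count the blocks of resample $b$ that start at $t$. Then $N^b-LN^b=K-L^\ell K$ has norm at most $2\|K\|$, and
\[
\E\|K\|^2=T^{-1}\bigl(m+m(m-1)/q\bigr)=O(\ell^{-1})\to0.
\]

(iii) The case $b=0$ is trivial. For $b\ge1$, $N_t^b$ is binomial with mean $m\pi_t\le T/q$, so $\E[\exp(N_t^b)]\le\exp((e-1)T/q)\le C$. Markov's inequality and a union bound give $\Pp(\max_tN_t^b>2\log T)\le C/T$. Finally, $|w_t^b|\le\max\{2N_t^b,1\}$.\QED

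For a real random variable $U$ with mean zero, define $\Delta(U)\equiv|\E[e^{\ii U}]-e^{-\Var(U)/2}|$.

\begin{lemma}\label{lem:clt}
Let Assumption \ref{as1} hold and fix $\kappa>0$. There is a sequence $\delta_T\to0$ such that $\Delta(\sum_{t\le T}\xi_t)\le\delta_T$ whenever each $\xi_t$ is a function of $R_t$ with $\E[\xi_t]=0$ and $\|\xi_t\|_\nu\le\eta\equiv\kappa T^{-1/2}\log T$.
\end{lemma}

\pf{Lemma \ref{lem:clt}} For $U,V\in L^\nu$ with mean zero,
\begin{align}
\Delta(U+V)&\le\Delta(U)+2\|V\|_2,\label{eq:d1}\\
\Delta(U+V)&\le\Delta(U)+\Delta(V)+\bigl|\E[e^{\ii(U+V)}]-\E[e^{\ii U}]\E[e^{\ii V}]\bigr|+|\E[UV]|,\label{eq:d2}\\
\Delta(U)&\le2\|U\|_\nu^\nu.\label{eq:d3}
\end{align}
The first holds because $e^{\ii x}$ and $e^{-x^2/2}$ are 1-Lipschitz. The second follows from the triangle inequality, because all factors have modulus at most one and $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. For the third, both $|e^{\ii x}-1-\ii x+x^2/2|$ and $|e^{-x^2/2}-1+x^2/2|$ are at most $\min\{x^2,|x|^3\}\le|x|^\nu$; take $x=U$ in the former and $x=\|U\|_2$ in the latter.

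Cut $1,\ldots,T$ into alternating runs of length $n\equiv\lceil(\log T)^5\rceil$ and gaps of length $g\equiv\lceil(\log T)^2\rceil$, beginning with a run. The last piece may be shorter. Let $U_1,\ldots,U_J$, $J\le T$, be the sums of $\xi_t$ over the runs, and let $V$ be the sum over all gaps. The gaps contain at most $gT/n$ dates, so (\ref{eq:cov}) gives $\|V\|_2^2\le C\eta^2gT/n$.

Remove $V$ by (\ref{eq:d1}). Then apply (\ref{eq:d2}) to $U_1+\cdots+U_{j-1}$ and $U_j$ for $j=J,\ldots,2$. These two variables are separated by a gap and have $L^\nu$ norms at most $T\eta$. By (\ref{eq:cov}), applied to them and to their sines and cosines, the last two terms of (\ref{eq:d2}) total at most $C\rho^g(1+T^2\eta^2)$. Finally use (\ref{eq:d3}) with $\|U_j\|_\nu\le n\eta$. The result is
\[
\Delta\Bigl(\sum_{t\le T}\xi_t\Bigr)\le C\eta(gT/n)^{1/2}+CT\rho^g(1+T^2\eta^2)+2T(n\eta)^\nu\equiv\delta_T .
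\]
The first term is $O((\log T)^{-1/2})$. The second vanishes because $\rho^g$ decays faster than any power of $T$. The third is $O(T^{1-\nu/2}(\log T)^{6\nu})$, and $\nu>2$.\QED

\begin{lemma}\label{lem:joint}
Under Assumptions \ref{as1} and \ref{as2}, every subsequence of sample sizes has a further subsequence along which $\hat s_{i,j}=O_p(1)$ for all $i,j$ and, for every $k$,
\[
(\tau^0,\ldots,\tau^k)\to_d(G^0,\ldots,G^k).
\]
Here the $\tau^b$ are given by (\ref{eq:tau}), and the $G^b$ are i.i.d.\ centered normal vectors whose coordinates have positive variances.
\end{lemma}

\pf{Lemma \ref{lem:joint}} The entries of $X_t$ are bounded in $L^\nu$. By (\ref{eq:cov}), the autocovariances $\Gamma_h\equiv\E[X_tX_{t-h}^\top]$ satisfy $|\Gamma_h|\le C\rho^{|h|}$. Thus $Q$ and $\Lambda\equiv\sum_h\Gamma_h$ are bounded, while $\det Q=\det\Sigma\ge C^{-d}$. Pass to a subsequence along which $\Lambda\to\Lambda_\infty$ and $Q\to Q_\infty$. The limit $Q_\infty$ is positive definite.

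Fix vectors $u_0,\ldots,u_k$, and let $S\equiv\sum_{b=0}^ku_b^\top Z^b$ and $W\equiv(w^0,\ldots,w^k)$. Since $W$ is independent of the returns, (\ref{eq:Z}) gives
\[
\Var(S\mid W)=\sum_{b,c=0}^k\ \sum_{h\in\mathbb Z}\langle w^b,L^hw^c\rangle\,u_b^\top\Gamma_hu_c .
\]
Replacing $L^hw^c$ by $w^c$ changes the inner product by at most $|h|\,\|w^b\|\,\|w^c-Lw^c\|$, and $\sum_h|h||\Gamma_h|\le C$. Parts (i) and (ii) of Lemma \ref{lem:w} therefore yield $\Var(S\mid W)\to_p\sum_bu_b^\top\Lambda_\infty u_b$.

For each value of $W$ that obeys the bound in Lemma \ref{lem:w}(iii), Lemma \ref{lem:clt} applies to $\xi_t=T^{-1/2}\sum_bw_t^bu_b^\top X_t$, with a $\kappa$ that does not depend on $W$ or $T$. Hence $|\E[e^{\ii S}\mid W]-e^{-\Var(S\mid W)/2}|\le\delta_T$ wpa1. By bounded convergence,
\[
\E[e^{\ii S}]\to\prod_{b=0}^k\exp(-u_b^\top\Lambda_\infty u_b/2).
\]
So $Z^0,\ldots,Z^k$ converge jointly to i.i.d.\ $N(0,\Lambda_\infty)$ vectors. In particular, $\hat Q$ and each $\hat Q^b$ converge in probability to $Q_\infty$.

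On positive definite matrices, $\theta_i=f_i(Q)$ is a smooth function of $Q$, and $s_{i,j}=s_{i,j}(Q)$ is continuous and positive. The estimators are the same functions of $\hat Q$ and $\hat Q^b$. Thus $\hat s_{i,j}=O_p(1)$, and the mean value theorem gives
\[
\tau^b_{i,j}=\frac{(f_i'(Q_\infty)Z^b)_j}{s_{i,j}(Q_\infty)}+o_p(1)\qquad(b=0,\ldots,k).
\]
The linear map is the same for every $b$, which proves the joint convergence.

It remains to check the variances. We have $f_i(Q)=A\gamma_i$, where $\gamma_i\equiv(\alpha_i,\beta_i^\top)^\top$ solves $Q_{-i}\gamma_i=\E[\tilde R_{-i,t}R_{i,t}]$. Differentiating these equations in the direction $X_t=\tilde R_t\tilde R_t^\top-Q$ gives
\[
f_i'(Q)X_t=AQ_{-i}^{-1}\tilde R_{-i,t}(R_{i,t}-\tilde R_{-i,t}^\top\gamma_i)=e_{i,t}.
\]
Hence $\Omega_i=f_i'(Q)\Lambda f_i'(Q)^\top\to f_i'(Q_\infty)\Lambda_\infty f_i'(Q_\infty)^\top$. By Assumption \ref{as2}(i), this limit has positive diagonal entries.\QED

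\end{document}
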